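# Learning node embeddings via summary graphs: a global guarantee for every graph

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to scale DeepWalk and LINE is to embed a small summary graph and copy each supernode's vector to its members. Existing error bounds require the summary to reconstruct the input well, which a small summary of a sparse graph cannot do.

We show that no such requirement is needed. For every graph, every dimension $d$ and every $\varepsilon>0$, we construct a summary whose restored embedding has negative-sampling loss at most $\varepsilon$ above the global optimum over all $d$-dimensional embeddings of the original graph. The competing vectors may have arbitrary norms. For fixed $d$, the number of supernodes, which also bounds the output dimension, is quasi-polynomial in $1/\varepsilon$ and independent of the graph. For fixed $d$ and $\varepsilon$, the running time is nearly linear. The proof shows that every summary either competes with all low-dimensional embeddings or can be improved by splitting each supernode into a few parts. We also prove that the least sufficient number of supernodes is $\varepsilon^{-\Theta(d)}$.

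## 1 Introduction

Node embeddings are a standard input to graph mining, and they are expensive to compute on large graphs. HARP, MILE and GraphZoom [1–3] lower the cost by merging nodes into supernodes and embedding the resulting summary.

Zhou, Liu, Koutra, Shen and Cheng [4] explained the restoration step of these methods: it is exact on a configuration-model reconstruction $\mathbf A_r$ of the adjacency matrix $\mathbf A$. They bounded the error of the walk kernel in terms of $\|\mathbf D^{-1/2}(\mathbf A-\mathbf A_r)\mathbf D^{-1/2}\|_F$, and asked for efficient summarization algorithms supported by theory.

This leaves open whether a small summary can give embeddings as good as those of the full graph. The reconstruction error cannot settle the question. For an unweighted graph with $n$ nodes and maximum degree $\Delta$, its square is at least $n/\Delta-k$ for every summary with $k$ supernodes, by the Eckart–Young theorem.

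We answer the question for the negative-sampling loss that DeepWalk and LINE minimize. Let $\mathrm{OPT}_d$ be its infimum over all $d$-dimensional embeddings. **On every graph, a summary of graph-independent size attains loss at most $\mathrm{OPT}_d+\varepsilon$, and it can be found in nearly linear time.** Table 1 lists the results.

**Table 1.** Main results, for a fixed number of negative samples. The score $\Gamma$ measures the benefit of splitting supernodes.

| Question | Answer | Theorem |
|---|---|---|
| Excess loss of any given summary | $O_d(\Gamma\log^3(2+1/\Gamma))$ | 1 |
| Size achieved in nearly linear time | $\exp(O_d(\log^5(1/\varepsilon)))$ | 2 |
| Least size that always suffices | between $\Omega_d(\varepsilon^{-(d-3)})$ and $\tilde O_d(\varepsilon^{-2d})$ | 3 |

Three points fix the scope of these results.

- As in [4], the summary's matrix is factorized exactly. The output dimension can therefore be as large as the number of supernodes.
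- For LINE, superedges carry the usual sums of edge weights. For longer windows they carry sums of co-occurrence weights. Proposition 1 treats walks run on the summary itself.
- The constants are far too large for the algorithm to be practical.

Section 2 reviews earlier work and Section 3 sets up notation. Section 4 contains the theorems and proofs, and Section 5 lists what remains open.

## 2 Related Work

**Optimizing node embeddings.** The unconstrained minimizers of the DeepWalk and LINE losses [5, 6] are known in closed form [7], but a rank constraint makes the problem nonconvex. Convergence of DeepWalk has been proved on block models [8]. Greedy low-rank methods compete with a rank-$d$ optimum by using a larger rank, as we do. They need a norm bound or a bounded restricted condition number [9, 10]. Neither is available here, since the curvature of the loss vanishes at large scores. Large scores matter: they allow exact low-rank representations of bounded-degree graphs [11].

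**Embedding learning by summarization.** The closest work is [4]. Fahrbach et al. [12] preserve the embeddings of a chosen subset of nodes through Schur complements. We know of no earlier efficient method that competes with $\mathrm{OPT}_d$ on all graphs with an output dimension independent of $n$.

**Regularity and boosting.** Weak regularity partitions [13] can require exponentially many parts [14]. Versions for sparse graphs assume pseudorandomness [15], allow irregular pairs to hold most edges [16], or use a reweighted cut norm [17]. Improving a predictor by repeated splitting is the idea of decision-tree boosting [18]. Deducing near-optimal loss from small residual correlations is the idea of omniprediction [19].

Our Lemma 2 is a weighted form of semialgebraic regularity. It is essentially known [20], and we derive it from Matoušek's partition theorem [21]. We also use barycentric spanners [22] and the truncation proof of Grothendieck's inequality, an inequality whose algorithmic use is due to Alon and Naor [23]. The new step is Theorem 1. It applies regularity only at *constant* accuracy, relative to the current error, and so gives geometric convergence.

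## 3 Preliminary

**Table 2.** Main symbols.

| Symbol | Definition |
|---|---|
| $n,\ m$ | Numbers of nodes and edges |
| $T,\ b$ | Window size and number of negative samples, $b\ge1$ |
| $\mu,\ \nu$ | Weights of positive and negative pairs |
| $\mathcal P$; $p,q$ | Partition of the nodes; supernodes |
| $\mathbf R$ | Restoration matrix, $\mathbf R(u,p)=1$ if $u\in p$ and $0$ otherwise |
| $C_d\ge1,\ c_d>0$ | Constants depending only on $d$, which may change between uses |

Products and functions of matrices indexed by node pairs are entrywise, unless the factors are in bold. We write $\langle X,Y\rangle=\sum_{u,v}X_{uv}Y_{uv}$, and $\mathrm{clip}_M$ for truncation to $[-M,M]$. Throughout, $0<\varepsilon\le1/2$. Running times count arithmetic operations.

### 3.1 Graph Embedding

Let $\mathcal G$ be a weighted undirected graph on $\mathcal V$ without isolated nodes, with degree matrix $\mathbf D$. Put $\pi_u=\deg(u)/\mathrm{vol}(\mathcal G)$ and

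$$\mu=\frac1{T\,\mathrm{vol}(\mathcal G)}\sum_{\tau=1}^T\mathbf D(\mathbf D^{-1}\mathbf A)^\tau,\qquad \nu_{uv}=b\,\pi_u\pi_v .$$

An embedding assigns vectors $x_u,y_u\in\mathbb R^d$ to each node and has scores $S_{uv}=\langle x_u,y_v\rangle$. With $\ell(z)=\log(1+e^{-z})$, define

$$L(S)=\langle\mu,\ell(S)\rangle+\langle\nu,\ell(-S)\rangle,\qquad \mathrm{OPT}_d=\inf_{\operatorname{rank}S\le d}L(S).$$

This is the DeepWalk loss, and $T=1$ gives LINE. Its unconstrained minimizer $\log(\mu/\nu)$ is the DeepWalk matrix of [7, 4]. Since $\ell$ is decreasing and $0\le\ell(z)\le e^{-z}$,

$$L(\mathrm{clip}_M S)\le L(S)+2b\,e^{-M}.\tag{1}$$

### 3.2 Graph Summarization

Let $\mathcal P$ partition $\mathcal V$ into $k$ supernodes. Write $\mu_{pq}$ and $\nu_{pq}$ for sums over the block $p\times q$. The summary graph has superedge weights $\mathrm{vol}(\mathcal G)\mu_{pq}$. These can be computed in time $O(Tkm)$, and for $T=1$ they equal $\mathbf R^{\mathrm T}\mathbf A\mathbf R$. Define

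$$\mathbf M_s(p,q)=\log(\mu_{pq}/\nu_{pq}),\qquad s=\mathbf R\mathbf M_s\mathbf R^{\mathrm T},\qquad L(\mathcal P)=L(s).$$

A block with $\mu_{pq}=0$ is *empty*. It has score $-\infty$ and loss zero.

The matrix $s$ minimizes $L$ among block-constant matrices. Hence refinement never increases $L(\mathcal P)$, and $0\le L(\mathcal P)\le L(0)\le2b$. To obtain vectors, clip $\mathbf M_s$ using (1), factorize it as $\mathbf X_s\mathbf Y_s^{\mathrm T}$, and restore $\mathbf R\mathbf X_s$ and $\mathbf R\mathbf Y_s$.

## 4 Theoretical analysis

The loss guarantees in Theorems 1 and 2 use only that $\mu$ is a probability distribution on pairs and that $\pi$ is a positive probability vector.

### 4.1 The splitting score

Fix $\mathcal P$. On the block $p\times q$, let $\theta=\mu_{pq}/(\mu_{pq}+\nu_{pq})$. Define a residual matrix and a seminorm by

$$Z=(1-\theta)\mu-\theta\nu,\qquad \|\xi\|^2=\langle\theta\nu,\xi^2\rangle .$$

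The matrices $(1-\theta)\mu$ and $\theta\nu$ have equal block sums. Thus $\sum\theta\nu\le1$ and $\sum|Z|\le2$.

**Definition 1 (Splitting score).** A *probe* is a matrix of the form $\xi_{uv}=t_{pq}f_ug_v$ for $u\in p$ and $v\in q$, where all $t_{pq},f_u,g_v$ lie in $[-1,1]$. The splitting score is

$$\Gamma(\mathcal P)=\max_{\text{probes }\xi}\ \bigl(\langle Z,\xi\rangle-\|\xi\|^2\bigr)\ \ge0 .$$

Applying the definition to $\kappa\xi$ gives, for every probe $\xi$ and $0<\kappa\le1$,

$$\langle Z,\xi\rangle\le\Gamma/\kappa+\kappa\|\xi\|^2.\tag{2}$$

**Lemma 1.** *If $\zeta$ has entries in $[-1,1]$, then*

$$\langle Z,\zeta-\theta\zeta^2\rangle-\|\zeta\|^2\ \le\ L(s)-L(s+\zeta)\ \le\ \langle Z,\zeta-\tfrac13\theta\zeta^2\rangle-\tfrac13\|\zeta\|^2 .$$

*Proof.* Empty blocks contribute nothing. For any other pair, the loss has derivative $-Z$ at $s$, and second derivative

$$H=\theta(1-\theta)(\mu+\nu)=\theta\nu+\theta Z.$$

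Since $|\ell'''|\le\ell''$, the second derivative at $s+z$ lies between $e^{-|z|}H$ and $e^{|z|}H$. For $|z|\le1$, the first-order Taylor remainder therefore lies between $Hz^2/3$ and $Hz^2$. Sum over all pairs. ∎

### 4.2 Error analysis

The splitting score of any summary controls its excess loss against all low-dimensional embeddings.

**Theorem 1.** *For every partition $\mathcal P$ and all integers $d,J\ge1$,*

$$L(\mathcal P)\le\mathrm{OPT}_d+C_dJ^3\,\Gamma(\mathcal P)+3bJ2^{-J}.$$

*Proof.* We need two lemmas. The first partitions a point set without reference to the set it will later be paired with.

**Lemma 2.** *Let $0<\delta\le1$. To every finite family of points in $\mathbb R^d$ with positive probability weights, one can assign a partition into at most $C_d\delta^{-d}$ cells so that the following holds.*

*Take any two such families $(x_u)$ and $(y_v)$. Let $S_{uv}=\langle x_u,y_v\rangle$, and let $S^+_{uv}$ be the maximum of $S$ over the product of the cells of $u$ and $v$. For independent $u,v$ and every bounded nondecreasing $\omega$,*

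$$\mathbb E\,[\omega(S^+_{uv})-\omega(S_{uv})]\le\delta\,(\sup\omega-\inf\omega).$$

*Proof.* Matoušek's theorem [21, Theorem 3.1] states the following. For $2\le a<N$, any $N$ points in $\mathbb R^d$ can be divided into classes with sizes in $[a,2a)$, each enclosed in a possibly unbounded, relatively open simplex, so that every hyperplane crosses at most $C_d(N/a)^{1-1/d}$ of the simplices. (For $d=1$, use consecutive intervals.)

We first pass to weights. Fix an integer $h\ge2$. Replace a point of weight $w$ by $\lceil wN\rceil$ distinct points within distance $1/N$ of it. Apply the theorem with $a$ equal to the total number of points divided by $h$, rounded up. Intersect the closed simplices with a fixed large cube, and let $N\to\infty$ along a convergent subsequence.

We obtain at most $h$ polytopes, each with at most $C_d$ vertices. We also obtain a fractional assignment of the points to polytopes containing them, with load at most $2/h$ on each polytope. Say that an affine function *cuts* a polytope if it takes both strict signs on it. This is an open condition, so each affine function cuts at most $C_dh^{1-1/d}$ of the limit polytopes.

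Among assignments with the same loads and the same allowed incidences, choose an extreme point. Its support is a forest, so at most $h-1$ points are divided between polytopes. Make each of these a singleton cell, which serves as its own polytope. Group the other points by polytope. There are at most $2h$ cells, and every affine function cuts cells of total weight at most $C_dh^{-1/d}$.

Now take a cell from each family, and form the table of inner products between their vertices. Let $t$ differ from all entries of all such tables. If $S_{uv}<t<S^+_{uv}$, then by bilinearity the corresponding table has entries on both sides of $t$. Some row or some column of the table then does too. So for a vertex $z$ of one polytope, $\langle z,\cdot\rangle-t$ cuts the other. A union bound over vertices gives

$$\Pr[S_{uv}<t<S^+_{uv}]\le C_dh^{-1/d}\le\delta$$

for a suitable $h=O_d(\delta^{-d})$. Choose one such $t$ between each two consecutive values of $S$. Multiply each inequality by the corresponding increment of $\omega$, and sum. ∎

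Fix a competing embedding $S_{uv}=\langle x_u,y_v\rangle$, and put $r=d+1$. Let $\Phi=(S-s)/J$ on nonempty blocks and $\Phi=0$ on empty ones. Set $\phi=\mathrm{clip}_1\Phi$.

Every node set $X$ has a *spanner* $X^*\subseteq X$ of size at most $r$ such that

$$(x_u,1)=\sum_{a\in X^*}f_a(u)\,(x_a,1),\qquad |f_a(u)|\le1\quad(u\in X).$$

To find one, take a maximum-volume basis of the span from among these vectors and use Cramer's rule. If $X$ lies within one supernode, then $\Phi_{uv}$ is an affine function of $x_u$ on $X$. Since $\min(1,|\cdot|)$ is subadditive, for all $u\in X$ and all $v$,

$$\Phi_{uv}=\sum_{a\in X^*}f_a(u)\Phi_{av},\qquad |\phi_{uv}|\le\sum_{a\in X^*}|\phi_{av}|.\tag{3}$$

A column set $Y$ likewise has a spanner $Y^*$ with coefficients $g_a(v)$, defined from the vectors $y_v$.

**Lemma 3.** *Each supernode can be divided into at most $J$ row classes, and separately into at most $J$ column classes, with the following property. Let $e$ be the matrix equal to $e_{XY}=\max_{X\times Y}|\phi|$ on each product of a row class $X$ and a column class $Y$. Then*

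$$\|e\|^2\le6r^4\bigl(\|\phi\|^2+b2^{-J}\bigr).$$

*Proof.* Let $c(u)=b\sum_v\pi_v\theta_{uv}\phi_{uv}^2\in[0,b]$ and $\rho=b2^{1-J}$. Within a supernode, row class $j<J$ consists of the nodes with $b2^{-j}<c(u)\le b2^{1-j}$. Class $J$ consists of those with $c(u)\le\rho$. Any two nodes $a,u$ in one class satisfy $c(a)\le2c(u)+\rho$.

For $u\in X$, put $\tilde\phi_{uv}=\max_{u'\in X}|\phi_{u'v}|$. By (3) and Cauchy–Schwarz,

$$b\sum_v\pi_v\theta_{uv}\tilde\phi_{uv}^2\le r\sum_{a\in X^*}c(a)\le r^2(2c(u)+\rho).$$

Averaging over $u\sim\pi$ gives $\|\tilde\phi\|^2\le r^2(2\|\phi\|^2+\rho)$.

Define column classes in the same way from $c'(v)=b\sum_u\pi_u\theta_{uv}\tilde\phi_{uv}^2$. The column version of (3) gives $e_{XY}\le\sum_{a\in Y^*}\tilde\phi_{ua}$ for $u\in X$. Repeating the calculation,

$$\|e\|^2\le r^2(2\|\tilde\phi\|^2+\rho)\le4r^4\|\phi\|^2+3r^4\rho.\qquad∎$$

We return to Theorem 1.

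**Step 1: reduce to a bounded direction.** Where $S>s+J$, replacing $S$ by $s+J$ lowers the negative loss and leaves a positive loss of at most $\mu e^{-s-J}$. Over a block, this sums to at most $\nu_{pq}e^{-J}$. Symmetrically, raising entries below $s-J$ costs at most $\mu_{pq}e^{-J}$. Empty blocks have loss zero under $s+J\phi$. Hence

$$L(s+J\phi)\le L(S)+2be^{-J}.$$

By convexity, $L(s)-L(s+J\phi)\le J\,[L(s)-L(s+\phi)]$. Put $\psi=\phi-\theta\phi^2/3$. Lemma 1 gives

$$L(s)-L(S)\le2be^{-J}+J\bigl(\langle Z,\psi\rangle-\tfrac13\|\phi\|^2\bigr).\tag{4}$$

**Step 2: approximate $\psi$ from above.** Apply Lemma 2 with $\delta=1/(72r^4)$ to every row class and every column class, with weights proportional to $\pi$. Each class receives at most $K$ cells, where $K$ depends only on $d$.

Call a rectangle $X\times Y$ *linear* if $e_{XY}<1$, and *clipped* if $e_{XY}=1$. On linear rectangles, set $\psi^+=\psi$. On clipped rectangles, let $\psi^+$ be the maximum of $\psi$ over each product of cells.

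On a clipped rectangle, $\psi$ is a nondecreasing function of $S$ whose range has length 2. Also, $\theta\nu$ is a multiple of a product measure there. The clipped rectangles have total $\theta\nu$-mass at most $\|e\|^2$. Since $\psi^+\ge\psi$ and $Z\ge-\theta\nu$, Lemma 2 yields

$$\langle Z,\psi\rangle\le\langle Z,\psi^+\rangle+\langle\theta\nu,\psi^+-\psi\rangle\le\langle Z,\psi^+\rangle+2\delta\|e\|^2.\tag{5}$$

The approximation error is charged only to negative samples. This is why $\mu$ may be arbitrarily sparse.

**Step 3: decompose $\psi^+$ into probes.** On a linear rectangle, $\phi=\Phi$, so

$$\phi_{uv}=\sum_{a\in X^*,\ a'\in Y^*}\phi_{aa'}f_a(u)g_{a'}(v).$$

Expanding $\phi-\theta\phi^2/3$ gives at most $2r^4$ product terms, with coefficients of absolute value at most $e_{XY}$. On a clipped rectangle, $|\psi^+|\le2$. It is therefore a sum of at most $2K^2$ products of cell indicators, with coefficients of absolute value at most $1=e_{XY}$.

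Use both lists of terms on every rectangle, giving the unused terms coefficient zero. With $N=2r^4+2K^2$, we obtain

$$\psi^+_{uv}=\sum_{i=1}^Nt^i_{XY}\,f^i_X(u)\,g^i_Y(v),\qquad |t^i_{XY}|\le e_{XY},\quad |f^i_X|,|g^i_Y|\le1 .$$

Here $f^i_X$ does not depend on $Y$, and $g^i_Y$ does not depend on $X$.

Fix $i$ and class numbers $j,j'\le J$. Each block $p\times q$ contains at most one rectangle with these class numbers, so the corresponding terms together form one probe. Thus $\psi^+$ is a sum of $NJ^2$ probes whose squared seminorms total at most $N\|e\|^2$. By (2),

$$\langle Z,\psi^+\rangle\le NJ^2\Gamma/\kappa+\kappa N\|e\|^2 .$$

Take $\kappa=1/(36r^4N)$. Then (5) and Lemma 3 give

$$\langle Z,\psi\rangle\le36r^4N^2J^2\Gamma+\frac{\|e\|^2}{18r^4}\le C_dJ^2\Gamma+\tfrac13\|\phi\|^2+\tfrac13b2^{-J}.$$

Substituting into (4) cancels $\|\phi\|^2$ and leaves

$$L(s)-L(S)\le C_dJ^3\Gamma+2be^{-J}+\tfrac13bJ2^{-J}\le C_dJ^3\Gamma+3bJ2^{-J}.$$

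Take the infimum over $S$. ∎

### 4.3 Approximating DeepWalk / LINE

The algorithm starts with one supernode and repeatedly splits all supernodes. It has a single accuracy parameter $J$ and does not use $d$.

**Theorem 2.** *There is a randomized algorithm that, given $\mathcal G,T,b$ and an integer $J\ge1$, returns a partition $\mathcal P$ with at most $(2J+3)^{2J^4}$ supernodes. With probability at least $1-2^{-J}$,*

$$L(\mathcal P)\le\mathrm{OPT}_d+C_d\,b\,e^{-J/C_d}\qquad\text{for all }d\ge1 .$$

*The running time is $O_{J,b}(Tm\operatorname{polylog}n)$. In particular, choosing $J=O_d(\log(b/\varepsilon))$ gives loss at most $\mathrm{OPT}_d+\varepsilon$ with at most $\exp(C_d\log^5(b/\varepsilon))$ supernodes.*

*Proof.* Put $\eta=2^{-J}$. We first show that one round recovers a constant fraction of the splitting score.

**Lemma 4.** *Given $\mathcal P$ with $k$ supernodes, one can split each supernode into at most $(2J+3)^2$ parts in time $O_{k,J,b}(Tm\operatorname{polylog}n)$. With probability at least $1-\eta/J^4$, the resulting partition $\mathcal P'$ satisfies*

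$$L(\mathcal P)-L(\mathcal P')\ge\Gamma(\mathcal P)/1024-\eta.$$

*Proof.* **From a probe to a split.** Given a probe $\xi$ with factors $t,f,g$, let $\mathcal P_\xi$ refine $\mathcal P$ by the value of $(f_u,g_u)$. For $0<\kappa\le1/4$, set

$$\zeta=\frac{2\kappa\xi}{1+\sqrt{1-4\kappa\theta\xi}} .$$

This matrix is block-constant for $\mathcal P_\xi$. It satisfies $\zeta-\theta\zeta^2=\kappa\xi$ and $|\zeta|\le2\kappa|\xi|$. By Lemma 1,

$$L(\mathcal P)-L(\mathcal P_\xi)\ge\kappa\langle Z,\xi\rangle-4\kappa^2\|\xi\|^2.\tag{6}$$

It remains to find a good probe whose factors take few values.

**Sampling.** Draw $O(b^2\eta^{-2}(n+k^2+J))$ independent pairs from each of $\mu$ and $\pi\otimes\pi$. Form $\hat Z$ from these empirical distributions, keeping $\theta$ unchanged. Then $\hat Z$ is sparse and $\sum|\hat Z|\le2b$. Hoeffding's inequality and a union bound over the $2^{2n+k^2}$ sign choices of $t,f,g$ give, with the required probability,

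$$|\langle Z-\hat Z,\xi\rangle|\le\eta.\tag{7}$$

By multilinearity, (7) then holds for all probes.

**Relaxation.** Let $\mathrm{av}_p$ denote the $\pi$-weighted average over $p$. Enumerate all choices of $t_{pq}\in[-1,1]$ and $a_p,a'_q\in(0,1]$ that are multiples of $\eta$. For each choice, put

$$B=\sum_{p,q}\theta_{pq}\nu_{pq}t_{pq}^2a_pa'_q .$$

Let $\Sigma$ be the value of the semidefinite program

$$\max\sum_{p,q}\sum_{u\in p,\,v\in q}t_{pq}\hat Z_{uv}\langle F_u,G_v\rangle\quad\text{s.t.}\quad |F_u|,|G_v|\le1,\quad \mathrm{av}_p|F|^2\le a_p,\quad \mathrm{av}_q|G|^2\le a'_q.\tag{8}$$

Some choice satisfies $\Sigma-B\ge\Gamma-5\eta$. Indeed, start from an optimal probe. Rounding its $t$ toward zero loses at most $2\eta$. Replacing $Z$ by $\hat Z$ loses at most $\eta$. Rounding $\mathrm{av}_pf^2$ and $\mathrm{av}_qg^2$ up to $a_p$ and $a'_q$ loses at most $2\eta$.

**Solving (8).** We need a feasible solution of value at least $\Sigma-\eta$. A general solver finds one in polynomial time. For nearly linear time we use Lee and Padmanabhan [24, Theorem 1.1]. Given a symmetric matrix $C$ of order $2n$, they maximize $\langle C,X\rangle$ over $X\succeq0$, $X_{ii}\le1$, within additive error $\gamma\sum|C_{ij}|$. Their algorithm succeeds with high probability and takes time $\tilde O((n+\mathrm{nnz}(C))\gamma^{-3.5})$. A Johnson–Lindenstrauss sketch, as used there, converts its implicit output to explicit vectors of dimension $O(\gamma^{-2}\log n)$, with error of the same order.

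Consider the objective and the $2k$ averages in (8), as $F,G$ range over all systems with $|F_u|,|G_v|\le1$. These tuples form a compact convex set $\mathcal K\subset\mathbb R^{2k+1}$, bounded in terms of $b$ and $k$. The cited algorithm approximately maximizes any linear function on $\mathcal K$.

Run it on a net of directions, with mesh and accuracy depending only on $k,J,b$. Comparing support functions shows that the convex hull of the outputs can be made to lie within Hausdorff distance $\eta'=\eta^2/(3b)$ of $\mathcal K$. A linear program of size independent of $n$ then finds a convex combination with value at least $\Sigma-\eta'$ and constraint violations at most $\eta'$. Realize this combination by concatenating vectors, weighted by the square roots of its coefficients. Scaling all vectors by $(1+\eta'/\eta)^{-1/2}$ restores feasibility. The value remains at least $\Sigma-\eta$, because $0\le\Sigma\le2b$.

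**Rounding.** Draw a standard Gaussian vector $w$. Let $\alpha_u=\langle F_u,w\rangle$ and $\bar\alpha_u=\mathrm{clip}_{2|F_u|}\alpha_u$. Define $\beta_v,\bar\beta_v$ similarly from $G_v$. Set $f=\bar\alpha/2$ and $g=\bar\beta/2$. The resulting probe $\xi$ satisfies $\|\xi\|^2\le B$.

Since $(|z|-2)_+\le z^2/8$, the $L^2$ norm of $\alpha_u-\bar\alpha_u$ is at most $\sqrt3|F_u|/8\le|F_u|/4$, and likewise for $\beta$. Therefore $(4(\alpha-\bar\alpha),\beta)$ and $(\bar\alpha,4(\beta-\bar\beta))$ are feasible for (8), viewed as systems of vectors in $L^2$. The identity

$$\bar\alpha_u\bar\beta_v=\alpha_u\beta_v-(\alpha_u-\bar\alpha_u)\beta_v-\bar\alpha_u(\beta_v-\bar\beta_v)$$

now gives $\mathbb E\langle\hat Z,\xi\rangle\ge\frac14(\Sigma-\eta-\Sigma/2)$.

Set entries of $f,g$ with absolute value below $\eta$ to zero. This changes $\langle Z,\xi\rangle$ by at most $2\eta$. Round every other entry, independently and without bias, to a neighboring value in $\{\pm2^{-i}:0\le i\le J\}$. Each second moment at most doubles. The factors now take at most $2J+3$ values, and by (7) the new probe $\xi'$ satisfies

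$$\mathbb E\langle Z,\xi'\rangle\ge\Sigma/8-4\eta,\qquad \mathbb E\|\xi'\|^2\le4B .$$

Use (6) with $\kappa=1/128$. For the good choice of $t,a,a'$, the expected decrease in loss is at least

$$\frac{\Sigma-B-32\eta}{1024}\ge\frac{\Gamma}{1024}-\frac\eta2 .$$

The decrease lies in $[0,2b]$, so it is at least its mean minus $\eta/2$ with probability at least $\eta/(4b)$. Repeat the randomized steps $O_{k,J,b}(1)$ times for every enumerated choice. Evaluate each candidate partition exactly and return the best. ∎

To prove Theorem 2, start from the one-part partition and apply Lemma 4 exactly $J^4$ times. The bounds on size, time and failure probability follow.

Suppose that all rounds succeed, and fix $d$. Let $\Delta_i=L(\mathcal P_i)-\mathrm{OPT}_d$. With $C_d$ from Theorem 1, put $Q=1024C_dJ^3$ and $\rho=3bJ\eta+Q\eta$. Theorem 1 and Lemma 4 give

$$\Delta_{i+1}-\rho\le(1-1/Q)(\Delta_i-\rho).$$

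Since $\Delta_0\le2b$,

$$\Delta_{J^4}\le(3bJ+1024C_dJ^3)2^{-J}+2b\,e^{-J/(1024C_d)}.$$

Enlarging $C_d$ gives the claim. ∎

Each node is described by only polylogarithmically many bits in $1/\varepsilon$. The guarantee therefore extends to unseen pairs, with a number of samples per node that does not grow with $n$.

**Corollary 1.** *Let $\pi$ be known, let $\mu$ be any distribution on pairs, and let $k$ be the size bound in Theorem 2. From*

$$N=C_d\,\varepsilon^{-2}\log^7(b/\varepsilon)\,(n+k^2)$$

*independent samples of $\mu$, one can compute in time $O_{d,b,\varepsilon}(n\operatorname{polylog}n)$ a summary embedding with scores $\tilde S$ such that $\mathbb EL(\tilde S)\le\mathrm{OPT}_d+O(\varepsilon)$.*

*Proof.* Run Theorem 2 on the empirical distribution with $J\ge\log_2(b/\varepsilon)$, and clip at $M=\log(2b/\varepsilon)$. The empirical loss of each fixed matrix is unbiased, so the expected empirical optimum is at most $\mathrm{OPT}_d$. The expected empirical loss of $\tilde S$ is thus at most $\mathrm{OPT}_d+O(\varepsilon)$.

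The possible outputs have an entrywise $\varepsilon$-net of size at most $k^n(2M/\varepsilon+1)^{k^2}$. On $[-M,M]$, the function $\ell$ is 1-Lipschitz and bounded by $M+1$. By Hoeffding's maximal inequality, the expected largest deviation between true and empirical loss is

$$O\Bigl(\varepsilon+M\sqrt{(n\log k+k^2\log(M/\varepsilon))/N}\Bigr)=O(\varepsilon).\qquad∎$$

For $T\ge2$, the walks can also be run on an ordinary summary of graph-independent size, provided that some supernodes share their vectors.

**Proposition 1.** *Let $\mathcal P$ have $k$ supernodes and let $\gamma,M>0$. In time $\tilde O(Tkm)$ one can compute a refinement $\mathcal Q$ with at most $k(1+1/\gamma)^{kT}$ supernodes and the following property. Form its summary by adding edge weights, as in [4]. Minimize that graph's window-$T$ DeepWalk loss over scores in $[-M,M]$ that are constant on the blocks of $\mathcal P$. On $\mathcal G$, the restored scores have loss at most*

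$$L(\mathcal P)+2be^{-M}+2(M+1)kT\gamma .$$

*Proof.* Let $\mathbf W=\mathbf D^{-1}\mathbf A$. Refine $\mathcal P$ by the values $\lfloor(\mathbf W^\tau1_q)(u)/\gamma\rfloor$ for all $q\in\mathcal P$ and $1\le\tau\le T$. Let $\mathbf\Pi$ be $\pi$-weighted averaging over $\mathcal Q$. The walk on the summary acts on $\mathcal Q$-constant functions as $\mathbf\Pi\mathbf W$.

Both operators contract the maximum norm, and $\|(\mathbf\Pi-\mathbf I)\mathbf W^\tau1_q\|_\infty\le\gamma$. By induction,

$$\|(\mathbf\Pi\mathbf W)^\tau1_q-\mathbf W^\tau1_q\|_\infty\le\tau\gamma.$$

The two sets of positive block masses therefore differ by at most $kT\gamma$ in $\ell_1$. The negative block masses agree. So the two losses differ by at most $(M+1)kT\gamma$ on every allowed score matrix. Compare the minimizer with $\mathrm{clip}_Ms$ and use (1). ∎

### 4.4 The number of supernodes

Fix $b$. Let $k^*(d,\varepsilon)$ be the least $k$ such that every graph, at every window size, has a partition into at most $k$ supernodes with $L(\mathcal P)\le\mathrm{OPT}_d+\varepsilon$.

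**Theorem 3.** *For $d\ge4$,*

$$c_d\,(b\varepsilon)^{-(d-3)}\le k^*(d,\varepsilon)\le C_d\Bigl(\frac b\varepsilon\log\frac b\varepsilon\Bigr)^{2d}.$$

*The upper bound holds for all $d\ge1$. The lower bound holds already for LINE on unweighted bipartite graphs.*

*Proof.* **Upper bound.** Fix an embedding with scores $S$. Put $M=\log(4b/\varepsilon)$ and $\delta=\varepsilon/(2bM)$. Apply Lemma 2 to $(x_u)$ and $(y_u)$ with weights $\pi$. The matrix $S^+$ is block-constant on the common refinement, which has at most $C_d\delta^{-2d}$ parts.

Passing from $\mathrm{clip}_MS$ to $\mathrm{clip}_MS^+$ does not increase the positive loss. The function $\omega(z)=\ell(-\mathrm{clip}_Mz)$ is nondecreasing and has range of length $M$. So the negative loss increases by at most $bM\delta=\varepsilon/2$. With (1), the total is at most $L(S)+\varepsilon$. There are finitely many partitions, so we may pass to the infimum over $S$.

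**Lower bound.** Put $r=d-3$, $U=[3N]^r$ and $W=[r]\times[3N]$. Join $a\in U$ to $(i,j)\in W$ when $j\le a_i$, and take $T=1$.

We first show that $\mathrm{OPT}_d$ equals the unconstrained minimum. On edges, $\log(\mu_{uv}/\nu_{uv})=h_u+h_v$, where $h_u=\frac12\log(\mathrm{vol}(\mathcal G)/b)-\log\deg(u)$. Let $\chi=1$ on $U$ and $\chi=-1$ on $W$. Give $a\in U$ the vector $z_a=(\Lambda^{-a_i-1/2})_{i\le r}$. Let $z_{(i,j)}$ be $\Lambda^j$ times the $i$th unit vector. The matrix

$$S_{uv}=h_u+h_v-\Lambda(1+\chi_u\chi_v)-\langle z_u,z_v\rangle$$

has rank at most $r+3=d$, since its columns lie in the span of $1,h,\chi$ and the $r$ coordinates of $z$. As $\Lambda\to\infty$, it tends to $h_u+h_v$ on edges and to $-\infty$ elsewhere, as required.

Put $\theta^*=\mu/(\mu+\nu)$. For any partition, Pinsker's inequality for Bernoulli distributions gives

$$L(\mathcal P)-\mathrm{OPT}_d=\sum_{u,v}(\mu+\nu)_{uv}\,\mathrm{KL}(\theta^*_{uv}\,\|\,\theta_{uv})\ge2\sum_{u,v}\nu_{uv}(\theta^*_{uv}-\theta_{uv})^2.\tag{9}$$

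More than half of $U\times W$ consists of edges, so $|U||W|\le\mathrm{vol}(\mathcal G)\le2|U||W|$. It follows that $\theta^*\ge1/(2b)$ on edges, while $\theta^*=0$ elsewhere.

Call $a\in U$ *central* if all its coordinates lie in $(N,2N]$, and call $(i,j)\in W$ central if $j$ does. A central node is adjacent to at least a third of the opposite side. Thus $\nu_{aw}\ge b/(36|U||W|)$ for central $a$ and $w$.

Suppose that $k\le N^r/2$. Then there are at least $N^r/4$ disjoint pairs $\{a,a'\}$ of central nodes of $U$ that share a supernode. For each pair, choose $i$ with $a_i\ne a'_i$. The central node $w=(i,\max(a_i,a'_i))$ is adjacent to exactly one of $a,a'$, but $\theta_{aw}=\theta_{a'w}$. These two entries contribute at least $1/(144b|U||W|)$ to (9). Summing over the pairs,

$$L(\mathcal P)-\mathrm{OPT}_d\ge\frac1{576\cdot3^{r+1}\,r\,bN}.$$

Take the largest $N$ for which the right side exceeds $\varepsilon$. If there is none, the bound follows from $k^*\ge1$ after decreasing $c_d$. ∎

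## 5 Conclusion

A summary need not reconstruct a graph in order to embed it well. Every graph has a summary of size $\varepsilon^{-O(d)}$ whose loss is at most $\varepsilon$ above that of the best $d$-dimensional DeepWalk or LINE embedding, and this form of dependence is necessary. Repeated splitting finds a summary of quasi-polynomial size in nearly linear time, because a summary that gains little from splitting is already globally competitive.

Three questions remain open here. The first is whether an efficient algorithm can attain the polynomial size of Theorem 3. The second is how far the output dimension can be reduced below the number of supernodes. The third is whether the shared vectors in Proposition 1 can be avoided when $T\ge2$.
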